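# Sharp Certificates for Input-Dependent Randomized Smoothing with Arbitrary Means and Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian randomized smoothing (RS) in which both the mean and the full covariance matrix of the noise depend on the input. Bergstrom, Sager, and Anderson proved a strong Lipschitz property of the smoothed model for zero-mean isotropic noise and scores bounded away from 0 and 1. We remove these restrictions. Our main tool is a comparison inequality: for any two nondegenerate Gaussians $P,Q$ and any score $h$ with values in $[0,1]$,

$$\Phi^{-1}(\mathbb E_Ph)\le \kappa\,\Phi^{-1}(\mathbb E_Qh)_++\sqrt{2\,\mathrm{KL}(Q\|P)},\qquad \kappa=\max\{1,\|\Sigma_P^{-1/2}\Sigma_Q^{1/2}\|\}.$$

It yields a Lipschitz bound with optimal coefficients, anisotropic certified regions, and a closed-form $\ell_2$-radius. For two classes, we determine exactly the best radius that can be guaranteed in all dimensions from the confidence, the minimum noise level, and the Lipschitz constants of the noise parameters. In the original isotropic setting, we find the exact Lipschitz constant for clipped scores. It is strictly below the earlier constant whenever the noise level is allowed to vary.

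## 1 Introduction

Randomized smoothing certifies a classifier by averaging its scores over Gaussian perturbations of the input [1]. The certificate can be read as a Lipschitz bound: if the noise is $\mathcal N(0,\sigma^2I_d)$, then the normal quantile, or *probit*, of each smoothed score is $1/\sigma$-Lipschitz [2, 3]. One noise distribution rarely suits every input, so it is natural to let a network choose it. An attacker then changes the shape of the noise as well as its location, and the standard certificate fails.

Bergstrom, Sager, and Anderson [4] recovered a probit Lipschitz bound for the noise $\mathcal N(0,\sigma^2(x)I_d)$. They left four theoretical questions open:

- the extension to nonzero means and anisotropic covariances;
- the certification of anisotropic regions;
- the range of probabilities on which a certain chi-squared ratio is monotone;
- the growth of that ratio with the dimension.

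We strengthen their theorem and answer these questions.

### 1.1 Related Works

Several methods choose the noise per input but certify a model whose noise parameters do not respond to the attack. Alfarra et al. [5] and Eiras et al. [6] enforce this through test-time memory. The anisotropic certificates of [7, 8] hold the parameters at their values for the clean input. Sun et al. [9] use a second smoothed model to certify that an isotropic variance is locally constant.

Apart from [4], the closest work is Súkeník et al. [10]. They solve the Neyman–Pearson problem for two isotropic Gaussians, compute a radius numerically, and show that an isotropic noise level must vary slowly in high dimension. Their test is exact for a given isotropic pair, so neither our bound nor any other using the same information improves it for that pair. It does not provide a Lipschitz constant or cover changing anisotropic covariances. Divergence-based certificates [11, 12] apply to arbitrary distributions, but those using a single Kullback–Leibler (KL) or Rényi divergence lose tightness even for constant Gaussian noise. Ours applies to all Gaussian pairs and is exact for constant noise.

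Our proof uses the steepest-descent contour of saddlepoint theory [13] as an exact identity. The equation of that contour also describes free convolution with a semicircle law [14], although we need no result from that theory. Tail bounds of the form $\Phi(\pm\sqrt{2\,\mathrm{KL}})$ are known for certain one-parameter families [15, 16]. The combination of Frobenius and spectral norms in our bounds parallels the Laurent–Massart inequality [17]. Our monotonicity argument uses Ehrhard's inequality [18] in a familiar way (see, e.g., [19]).

### 1.2 Contributions

1. We prove a probit comparison inequality for arbitrary pairs of Gaussians (Theorem 2). It shows that, among pairs with a given KL divergence, translations are the worst case for certifying a majority vote.
2. We prove a strong Lipschitz property for arbitrary Lipschitz mean and covariance maps, with no restriction on the scores (Theorem 3). To our knowledge, it is the first such bound beyond isotropic noise.
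3. In the setting of [4], we prove the required monotonicity on all of $(0,1)$ and find the exact Lipschitz constant for clipped scores (Lemma 4 and Theorem 4).
4. We derive certified regions and radii (Theorem 5), together with a matching upper bound on the radius (Theorem 6).

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Z$ for an $\mathcal N(0,I_d)$ vector, and $s_+=\max\{s,0\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The open upper half-plane is $\mathbb H$, on which $\arg$ takes values in $(0,\pi)$. All functions are measurable and all Gaussians are nondegenerate.

For Gaussians $P,Q$ with covariances $\Sigma_P,\Sigma_Q$, and for $\alpha>1$, put

$$T=\log\frac{dQ}{dP},\qquad D=\mathrm{KL}(Q\|P)=\mathbb E_QT,\qquad D_\alpha=\frac{\log\mathbb E_Qe^{(\alpha-1)T}}{\alpha-1},$$

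and $\kappa=\max\{1,\|\Sigma_P^{-1/2}\Sigma_Q^{1/2}\|\}$. Here $D_\alpha$ is the Rényi divergence.

### 2.2 Problem Statement

Let $g\colon\mathbb R^d\to[0,1]^n$ be the scores of a base classifier. Given maps $\mu$ and $\Sigma$, define

$$P_x=\mathcal N(x+\mu(x),\Sigma(x)),\qquad \overline g(x)=\mathbb E_{P_x}g,\qquad z_i(x)=\Phi^{-1}(\overline g_i(x)).$$

The smoothed classifier is $\overline f(x)\in\arg\max_i\overline g_i(x)$. A score that is almost everywhere 0, or almost everywhere 1, has a constant smoothed value. We exclude this trivial case, so that all probits are finite.

For $p\in(0,1)$, let $\epsilon_0(p)$ be the $(1-p)$-quantile of the $\chi^2_d$ distribution, whose density is $f_{\chi_d^2}$, and set

$$R(p)=\frac{\epsilon_0(p)f_{\chi^2_d}(\epsilon_0(p))}{\phi(\Phi^{-1}(p))}.$$

**Theorem 1** (Bergstrom et al. [4]). *Let $\mu=0$ and $\Sigma=\sigma^2I_d$, where $\sigma\ge\sigma_{\min}>0$ is differentiable and $K$-Lipschitz. Let $p_{\min}\in(0,1/2)$. Suppose that $R$ decreases on $[p_{\min},1-p_{\min}]$ and that $\overline g_i$ takes its values in this interval. Then $z_i$ is $L$-Lipschitz, where*

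$$L=\frac{1+2KR(p_{\min})}{\sigma_{\min}}.\tag{1}$$

The resulting radius is $(z_y(x)-z_{y'}(x))/(2L)$, where $y$ and $y'$ are the top two classes. It never exceeds $z_{\max}/L$, where $z_{\max}=\Phi^{-1}(1-p_{\min})$, and its formula does not benefit from a large value of $\sigma(x)$.

The proof in [4] rests on a closed form for truncated chi-squared means. For general covariances one instead meets indefinite, noncentral quadratic forms, whose laws have no such closed form. Our goal is to control all of these forms at once, without losing a constant factor.

## 3 Theoretical Analysis and Certified Radius of General Gaussian Smoothing

Our Lipschitz bound and radius use the following assumption, which does not require differentiability.

**Assumption 1.** Write $m(x)=x+\mu(x)$ and $A(x)=\Sigma(x)^{1/2}$, and let $\sigma(x)$ be the least eigenvalue of $A(x)$. There are constants $M,\sigma_{\min}>0$ and $K_F,K\ge0$ such that, for all $x,x'$, we have $\sigma(x)\ge\sigma_{\min}$ and

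$$\begin{aligned}
\|m(x)-m(x')\|_2&\le M\|x-x'\|_2,\\
\|A(x)-A(x')\|_F&\le K_F\|x-x'\|_2,\\
\|A(x)-A(x')\|&\le K\|x-x'\|_2.
\end{aligned}$$

We set $C=\sqrt{M^2+2K_F^2}$.

We begin with three lemmas about a fixed pair of distinct Gaussians $P,Q$. The first encodes the pair by a measure on the real line.

**Lemma 1.** *Let $b_+=\kappa^2-1$. There are $b_-\in(-1,0]$ and a nonzero finite positive measure $\eta$ on $[b_-,b_+]$, satisfying $\eta(db)\ge\frac{|b|}2\,db$ there, such that*

$$\mathbb E_Qe^{u(T-D)}=e^{\psi(u)},\qquad \psi(u)=\int\frac{u^2}{1-bu}\,\eta(db),$$

*for all complex $u$ with $b_\pm\operatorname{Re}u<1$. With $G(\zeta)=\int(\zeta-b)^{-1}\eta(db)$, we have*

$$D=\int\frac{\eta(db)}{1+b},\qquad D_{1+1/\beta}=\begin{cases}D+G(\beta),&\beta>b_+,\\ \infty,&0<\beta\le b_+.\end{cases}\tag{2}$$

The next lemma writes the dual value of the Neyman–Pearson problem as an average of angles.

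**Lemma 2.** *Let $t>0$ satisfy $Q(T>D+t)>0$. There are $v_0>0$ and a continuous map $v\mapsto\zeta_v$ from $(v_0,\infty)$ to $\mathbb H$ such that $G(\zeta_v)+v\zeta_v=t$ and*

$$\mathbb E_Q\big(1-e^{D+t-T}\big)_+=\frac1\pi\int_{v_0}^\infty e^{-v}\arg(1+\zeta_v)\,dv.\tag{3}$$

Each angle is at most the corresponding angle for a suitable pair of translated Gaussians.

**Lemma 3.** *Let $\beta>b_+$ and $z\ge0$. Put $t=G(\beta)+\beta z^2/2$ and $z'=\sqrt{z^2+2t+2D}$. If $v>0$ and $\zeta\in\mathbb H$ satisfy $G(\zeta)+v\zeta=t$, then $2v>z^2$ and*

$$\arg(1+\zeta)\le\arg(z+i\omega)-\arg(z'+i\omega),\qquad\omega=\sqrt{2v-z^2}.$$

Integrating this comparison gives our central inequality.

**Theorem 2.** *Let $P,Q$ be Gaussians on $\mathbb R^d$ and let $h\colon\mathbb R^d\to[0,1]$. Put $z_P=\Phi^{-1}(\mathbb E_Ph)$ and $z_Q=\Phi^{-1}(\mathbb E_Qh)$. For every $\alpha>1$,*

$$(z_P)_+^2\le\frac{\alpha}{\alpha-1}(z_Q)_+^2+2D_\alpha.\tag{4}$$

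*Consequently,*

$$z_P\le\kappa\,(z_Q)_++\sqrt{2\,\mathrm{KL}(Q\|P)}.\tag{5}$$

For every $z_Q\ge0$ and every value of the divergence, equality in (5) is attained by a translation and a half-space. Applying Theorem 2 to the distributions $P_x$ gives the general strong Lipschitz property.

**Theorem 3.** *Let Assumption 1 hold, and fix a class $i$ and points $x,x'$. Let $z_*$ be the distance from 0 to the interval with endpoints $z_i(x)$ and $z_i(x')$. Then*

$$|z_i(x)-z_i(x')|\le\frac{C+Kz_*}{\min\{\sigma(x),\sigma(x')\}}\,\|x-x'\|_2.\tag{6}$$

*In particular, for any $z_{\max}>0$, the function $z_i$ clipped to $[-z_{\max},z_{\max}]$ is Lipschitz with constant $(C+Kz_{\max})/\sigma_{\min}$. Neither $C$ nor $K$ in (6) can be multiplied by a universal factor less than 1.*

*Remark 1.* For standard RS we have $C=1$ and $K=0$, so (6) gives the usual constant $1/\sigma$. If $A(x)$ is diagonal and its diagonal is the output of a $K$-Lipschitz network $\mathbb R^d\to[\sigma_{\min},\infty)^d$, then $K_F=K$ and the bound is independent of $d$. A $K$-Lipschitz isotropic scale has $K_F=\sqrt d\,K$, in agreement with the curse of dimensionality in [10].

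For isotropic noise we can be exact in every dimension. If $S$ is a centered, nonconstant polynomial in $Z$, define

$$\Lambda_S(p)=\frac{\mathbb E[S\,\mathbf 1\{S\ge t_p\}]}{\phi(\Phi^{-1}(p))},\qquad\text{where }\mathbb P(S\ge t_p)=p.$$

**Lemma 4.** *If $S$ is also convex, then $\Lambda_S$ is nonincreasing on $(0,1)$. For every $d$, the function $R=\frac12\Lambda_{\|Z\|_2^2-d}$ is strictly decreasing on $(0,1)$.*

**Theorem 4.** *Let $\mu=0$ and $\Sigma=\sigma^2I_d$, where $\sigma\ge\sigma_{\min}>0$ is $K$-Lipschitz. Take any $p_{\min}\in(0,1/2)$ and put $z_{\max}=\Phi^{-1}(1-p_{\min})$. Then $z_i$ clipped to $[-z_{\max},z_{\max}]$ is $L^\star$-Lipschitz, where*

$$L^\star=\frac{\Lambda_{S_K}(p_{\min})}{\sigma_{\min}},\qquad S_K=Z_1+K(\|Z\|_2^2-d).$$

*For all $d,K,\sigma_{\min},p_{\min}$, this constant is attained by some $\sigma$ and $g_i$. If $K>0$, then $L^\star$ is strictly less than the constant $L$ in (1).*

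Clipping has no effect under the hypotheses of Theorem 1, so Theorem 4 strictly strengthens that theorem. For $K>0$, the variable $S_K$ is an affine image of a noncentral chi-squared variable, so $L^\star$ is a one-dimensional integral.

*Remark 2.* Theorems 3 and 4 give $\Lambda_{S_K}(p_{\min})\le\sqrt{1+2dK^2}+Kz_{\max}$. Dividing by $K$, letting $K\to\infty$, and using Lemma 4, we obtain

$$R(1/2)\le R(p_{\min})\le\sqrt{d/2}+z_{\max}/2.$$

The central limit theorem and uniform integrability give $R(1/2)\sim\sqrt{d/2}$. Hence $R(p_{\min})\sim\sqrt{d/2}$ whenever $z_{\max}=o(\sqrt d)$.

We now state the certificates.

**Theorem 5.** *Let $1>p_A>p_B>0$. Suppose that $\overline g_y(x)\ge p_A$ and that $\overline g_i(x)\le p_B$ for all $i\ne y$. Put*

$$\Delta=\frac{\Phi^{-1}(p_A)-\Phi^{-1}(p_B)}2,\qquad w=\frac{\Phi^{-1}(p_A)+\Phi^{-1}(p_B)}2.$$

*(a) Suppose that $p_A>1/2$ and $\sum_ig_i\le1$. For arbitrary maps $\mu$ and $\Sigma$, we have $\overline f=y$ on the region*

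$$\{x':2\,\mathrm{KL}(P_{x'}\|P_x)<\Phi^{-1}(p_A)^2\}.$$

*(b) Under Assumption 1, we have $\overline f(x+\delta)=y$ whenever*

$$\|\delta\|_2<\overline r:=\max\left\{\frac{\sigma_{\min}\,\Delta}{C+K|w|},\ \frac{\sigma(x)\,\Delta}{C+K(|w|+\Delta)}\right\}.\tag{7}$$

*(c) In the setting of Theorem 4, if $p_A,p_B\in[p_{\min},1-p_{\min}]$, then $\overline f(x+\delta)=y$ also whenever $\|\delta\|_2<\Delta/L^\star$.*

*Remark 3.* For unrestricted distributions, the best KL threshold that preserves a majority is $-\frac12\log(4p_A(1-p_A))$; see [11, 12]. Part (a) raises it to $\frac12\Phi^{-1}(p_A)^2$ for Gaussians. The ratio of the two tends to $\pi/2$ as $p_A\downarrow1/2$ and to 2 as $p_A\uparrow1$. Translations show that the new threshold is optimal in every dimension.

**Theorem 6.** *Fix the constants in Assumption 1, with $K>0$. Fix $\sigma_0\ge\sigma_{\min}$ and $1>p_A>p_B>0$, and let $r>\sigma_0\Delta/C$. For all sufficiently large $d$, there is a two-class model satisfying Assumption 1 for which*

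$$\sigma(0)=\sigma_0,\qquad\overline g(0)=(p_A,p_B),\qquad\overline g_2(re_1)>\overline g_1(re_1).$$

Thus (7) is within a factor $1+K(|w|+\Delta)/C$ of the best radius valid in all dimensions. For two classes with $p_B=1-p_A$, we have $w=0$, and the bounds meet at $\sigma_0=\sigma_{\min}$. The largest radius depending only on $p_A$ and the constants of Assumption 1 is therefore exactly

$$\frac{\sigma_{\min}\,\Phi^{-1}(p_A)}{\sqrt{M^2+2K_F^2}}.\tag{8}$$

This radius involves no probability floor and grows without bound as $p_A\to1$.

## 4 Numerical Illustration

We ran no training experiments. Table 1 evaluates the formulas at the parameters of [4]: $d=784$, $\mu=0$, $\sigma_{\min}=0.65$, network Lipschitz constant $0.5$, and $p_{\min}=10^{-7}$. We take $p_A=1-p_B=0.999$. The first row uses $R(p_{\min})\approx21.5$, obtained from the Wilson–Hilferty approximation.

**Table 1:** Approximate certified radii at equal confidence.

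| Noise network | Certificate | $\sigma(x)=0.65$ | $\sigma(x)=1$ |
|---|---|---|---|
| Isotropic | Bergstrom et al. [4] | 0.089 | 0.089 |
| Isotropic | Equation (7) | 0.101 | 0.145 |
| Diagonal | Equation (7) | 1.64 | 1.64 |

The first two rows concern the same model. The third concerns a different family, not covered by [4], in which all coordinates share one Lipschitz budget.

## 5 Conclusions and future work

The standard majority-vote certificate remains valid under arbitrary changes of the Gaussian mean and covariance, once $\|\delta\|_2/\sigma$ is replaced by $\sqrt{2\,\mathrm{KL}}$. The inequality behind this fact gives a sharp Lipschitz property and the optimal dimension-free radius (8).

We have not determined the exact anisotropic radius in each fixed dimension, or closed the gap between Theorems 5 and 6 when $w\ne0$ or $\sigma(x)>\sigma_{\min}$. It also remains to train covariance networks against (7) and measure their certified accuracy.

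## A Proofs

### Proof of Lemma 1

After an affine change of variables, $Q$ is standard normal and $P$ has diagonal covariance. Under $Q$ we can then write

$$T-D=\sum_{j=1}^d\Big(a_jZ_j+\frac{b_j}2(Z_j^2-1)\Big),$$

where the numbers $1+b_j>0$ are the eigenvalues of $\Sigma_P^{-1}\Sigma_Q$. Thus $b_+=\max\{0,b_1,\dots,b_d\}$. Set $b_-=\min\{0,b_1,\dots,b_d\}$.

When $b_j\operatorname{Re}u<1$, Gaussian integration shows that the $j$th summand has cumulant generating function

$$-\frac12\log(1-b_ju)-\frac{b_ju}2+\frac{a_j^2u^2}{2(1-b_ju)}=\int_0^{b_j}\frac{u^2}{1-bu}\,\frac b2\,db+\frac{a_j^2}2\,\frac{u^2}{1-b_ju}.$$

For real $u$ with $b_ju\ge1$, its exponential moment is infinite.

Let $\eta_j$ consist of the density $|b|/2$ on the interval between $0$ and $b_j$, together with an atom of mass $a_j^2/2$ at $b_j$. Then $\eta=\sum_j\eta_j$ has the stated properties, and it is nonzero because $P\ne Q$.

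Since $\mathbb E_Qe^{-T}=1$, we have $\psi(-1)=D$. For $\beta>b_+$ we have $\beta\psi(1/\beta)=G(\beta)$. These identities and the divergence just noted give (2). ∎

### Proof of Lemma 2

Put $F(u)=\psi(u)-tu$. This function is holomorphic on $\mathbb H$ and near $[0,1/b_+)$, where $1/0=\infty$. On that interval it is strictly convex, with $F(0)=0$ and $F'(0)=-t<0$.

Moreover, $F$ tends to $+\infty$ at the right end of the interval. If $b_+>0$, this follows from the density bound on $\eta$. If $b_+=0$, it follows from $Q(T-D>t)>0$. So $F$ has a unique minimizer $u_0>0$, and we set $v_0=-F(u_0)>0$.

*Step 1: construction of the contour.* For $u=re^{i\theta}\in\mathbb H$ and $c=\cos\theta$,

$$\operatorname{Im}F(u)=(N(r,c)-t)\operatorname{Im}u,\qquad N(r,c)=\int\frac{2rc-br^2}{1-2brc+b^2r^2}\,\eta(db).$$

The derivative of the integrand in $c$ is $2r/|1-bu|^4>0$. By monotone convergence,

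$$\lim_{c\uparrow1}N(r,c)=\int\frac{r(2-br)}{(1-br)^2}\,\eta(db),\qquad\lim_{c\downarrow-1}N(r,c)=-\int\frac{r(2+br)}{(1+br)^2}\,\eta(db).$$

The first limit equals $\psi'(r)$ if $b_+r<1$. Otherwise it is $+\infty$, because the density bound makes the singularity at $b=1/r$ nonintegrable. Likewise, the second limit is negative if $|b_-|r<1$ and is $-\infty$ otherwise.

For $r>u_0$, the first limit exceeds $t$. There is therefore exactly one $u(r)\in\mathbb H$ of modulus $r$ at which $F$ is real. On the same semicircle, $\operatorname{Im}F$ is positive at smaller angles and negative at larger ones. The implicit function theorem shows that $u(r)$ is smooth. Since $N(u_0,c)<t$ for each $c<1$, we have $u(r)\to u_0$ as $r\downarrow u_0$.

*Step 2: reparametrization.* Put $v(r)=-F(u(r))$ and $\zeta=1/\overline{u(r)}\in\mathbb H$. The identity $F(u)=u(G(1/u)-t)$ gives $G(\zeta)+v\zeta=t$ after conjugation. Taking imaginary parts gives

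$$v=\int\frac{\eta(db)}{|\zeta-b|^2}.$$

As $r\to\infty$, we have $\zeta\to0$, so Fatou's lemma yields $\liminf v\ge\int b^{-2}\eta(db)=\infty$. The last integral diverges because $\eta$ either is an atom at 0 or has density at least $|b|/2$ on one side of 0.

The angular derivative of $\operatorname{Im}F$ is nonzero at $u(r)$, so $F'(u(r))\ne0$. Also $u'(r)\ne0$, since $|u(r)|=r$. Hence $v'$ never vanishes, and $v$ increases from $v_0$ to $\infty$. This defines $\zeta_v$.

*Step 3: deformation of the contour.* For real $s$, Laplace inversion gives

$$(1-e^{-s})_+=\frac1{2\pi i}\int_{u_0-i\infty}^{u_0+i\infty}\frac{e^{us}}{u(1+u)}\,du.$$

Take $s=T-D-t$. Since $\mathbb E_Qe^{u_0s}<\infty$, Fubini's theorem and conjugate symmetry give

$$\mathbb E_Q(1-e^{D+t-T})_+=\frac1\pi\operatorname{Im}\int_{u_0}^{u_0+i\infty}\frac{e^{F(u)}}{u(1+u)}\,du.\tag{9}$$

We claim that $|e^F|\le1$ on the arc of $|u|=r$ in $\mathbb H$ that joins the vertical ray to $u(r)$. This arc is covered by two others.

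- On the arc from the ray to $ir$, we have $0\le\operatorname{Re}u\le u_0$. Lemma 1 gives $|e^{F(u)}|\le e^{F(\operatorname{Re}u)}\le1$.
- On the arc from $ir$ to $u(r)$, the signs found in Step 1 give $\operatorname{Im}F(u)\operatorname{Re}u\le0$. Also $\operatorname{Im}(F(u)/u)=\operatorname{Im}G(1/u)>0$, which means that $\operatorname{Re}F(u)\operatorname{Im}u<\operatorname{Im}F(u)\operatorname{Re}u$. Hence $\operatorname{Re}F(u)<0$.

The integral over the joining arc is thus $O(1/r)$ as $r\to\infty$. It also vanishes as $r\downarrow u_0$, because the arc shrinks to a point. By Cauchy's theorem, we may replace the ray in (9) by the curve $u(r)$.

Along this curve, $e^F=e^{-v}$ is real and

$$\operatorname{Im}\frac{du}{u(1+u)}=-d\operatorname{Im}\log(1+1/u)=d\arg(1+\zeta_v).$$

The angle $\arg(1+\zeta_v)$ tends to 0 at both ends of the curve. Integration by parts gives (3). ∎

### Proof of Lemma 3

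Put $\rho=\sqrt{2v}$. The imaginary part of $G(\zeta)+v\zeta=t$ shows that

$$\nu(db)=\frac{\eta(db)}{v|\zeta-b|^2}$$

is a probability measure. Let $b_0\in(-1,\beta)$ be its mean, and put $\ell=|\zeta-b_0|$ and $c=\sqrt{1+b_0}$. Since $G(\zeta)=v(\overline\zeta-b_0)$,

$$2t=\rho^2(2\operatorname{Re}\zeta-b_0).\tag{10}$$

For any affine function $a$ that is positive on $[b_-,b_+]$, the Cauchy–Schwarz inequality gives

$$\ell^2\le\Big(\int|\zeta-b|\,d\nu\Big)^2\le a(b_0)\int\frac{|\zeta-b|^2}{a(b)}\,d\nu=\frac{a(b_0)}v\int\frac{\eta(db)}{a(b)}.$$

Taking $a(b)=\beta-b$ and $a(b)=1+b$, and using (2), we get

$$2G(\beta)\ge\frac{\rho^2\ell^2}{\beta-b_0},\qquad 2D\ge\frac{\rho^2\ell^2}{c^2}.\tag{11}$$

Since $\beta>0$, the definition of $t$ and the arithmetic–geometric mean inequality now give

$$2t\ge\frac{\rho^2\ell^2}{\beta-b_0}+\beta s^2\ge2\rho\ell s+b_0s^2\qquad(0\le s\le z).\tag{12}$$

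If $\rho\le z$, then $s=\rho$ gives $2t\ge\rho^2(2\ell+b_0)$. This contradicts (10), because $\ell>\operatorname{Re}\zeta-b_0$. Hence $\rho>z$, and $\rho^2=z^2+\omega^2$ with $\omega>0$.

Define $\tilde z=(z^2+2t+\rho^2\ell^2/c^2)^{1/2}$. Since $t>0$, (11) gives $z<\tilde z\le z'$. By (12) with $s=z$,

$$\tilde z^2\ge(cz+\rho\ell/c)^2,\qquad\text{so}\qquad\rho\ell/c\le\tilde z-cz.\tag{13}$$

Let $W=\rho(1+\zeta)/c=c\rho+\rho(\zeta-b_0)/c$. Then $|W-c\rho|=\rho\ell/c$, and (10) gives

$$|W|^2=\rho^2\big(1+2\operatorname{Re}\zeta-b_0+\ell^2/c^2\big)=\tilde z^2+\omega^2.$$

By (13), $|W-c\rho|^2\le(\tilde z-cz)^2$. Expanding both sides yields

$$2c\rho\operatorname{Re}W\ge(1+c^2)\omega^2+2cz\tilde z\ge2c(\omega^2+z\tilde z).$$

Therefore

$$\cos\arg W\ge\frac{\omega^2+z\tilde z}{|z+i\omega|\,|\tilde z+i\omega|}=\cos\big(\arg(z+i\omega)-\arg(\tilde z+i\omega)\big).$$

Both angles inside the cosines lie in $[0,\pi]$, where the cosine decreases. Since $\arg W=\arg(1+\zeta)$ and $\arg(\tilde z+i\omega)\ge\arg(z'+i\omega)$, the lemma follows. ∎

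### Proof of Theorem 2

The case $P=Q$ is trivial, so assume $P\neq Q$. Write $\alpha=1+1/\beta$. By (2), we may assume that $\beta>b_+$. Put $z=(z_Q)_+$, take $t$ and $z'$ from Lemma 3, and set $\tau=D+t=(z'^2-z^2)/2$. Then

$$z'^2=(1+\beta)z^2+2(D+G(\beta))=\frac\alpha{\alpha-1}z^2+2D_\alpha.$$

Computing the Gaussian measure of a half-plane in polar coordinates gives, for $s\ge0$,

$$\Phi(-s)=\frac1\pi\int_{s^2/2}^\infty e^{-v}\arg\big(s+i\sqrt{2v-s^2}\big)\,dv.$$

Apply this with $s=z$ and $s=z'$, shifting $v$ by $\tau$ in the second case. With $\omega=\sqrt{2v-z^2}$, we obtain

$$\Phi(-z)-e^\tau\Phi(-z')=\frac1\pi\int_{z^2/2}^\infty e^{-v}\big(\arg(z+i\omega)-\arg(z'+i\omega)\big)\,dv.$$

The integrand is nonnegative. We deduce that

$$\mathbb E_Q(1-e^{\tau-T})_+\le\Phi(-z)-e^\tau\Phi(-z').\tag{14}$$

Indeed, if $Q(T>\tau)=0$, the left side is zero. Otherwise Lemma 2 applies, and Lemma 3 both shows that $v_0\ge z^2/2$ and compares the integrands.

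Since $\mathbb E_Q(1-h)\ge\Phi(-z)$ and $0\le1-h\le1$,

$$\Phi(-z)-e^\tau\Phi(-z_P)\le\mathbb E_Q\big[(1-h)(1-e^{\tau-T})\big]\le\mathbb E_Q(1-e^{\tau-T})_+.$$

Together with (14), this gives $z_P\le z'$, which proves (4).

For (5), put $s=\beta-b_+>0$, so that $1+\beta=\kappa^2+s$. By (2),

$$D+G(\beta)=\int\frac{1+\beta}{(1+b)(\beta-b)}\,\eta(db)\le D\,\frac{\kappa^2+s}s.$$

Hence $(z_P)_+^2\le\kappa^2z^2+2D+sz^2+2D\kappa^2/s$ for every $s>0$. The infimum of the right side is $(\kappa z+\sqrt{2D})^2$. ∎

### Proof of Theorem 3

Put $r=\|x-x'\|_2$ and $\sigma_*=\min\{\sigma(x),\sigma(x')\}$. For $s\in[0,1]$, let $(m_s,A_s)$ interpolate linearly from $(m(x),A(x))$ to $(m(x'),A(x'))$, with constant derivative $(\dot m,\dot A)$. Let $Q_s=\mathcal N(m_s,A_s^2)$. Throughout the interpolation, $A_s\succeq\sigma_*I_d$.

Fix $s$, and consider

$$k(t)=\mathrm{KL}(Q_t\|Q_s)=\tfrac12\|A_s^{-1}(m_t-m_s)\|_2^2+\tfrac12\|A_s^{-1}A_t\|_F^2-\tfrac d2-\log\det(A_s^{-1}A_t).$$

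We have $k(s)=k'(s)=0$ and

$$k''(t)=\|A_s^{-1}\dot m\|_2^2+\|A_s^{-1}\dot A\|_F^2+\operatorname{tr}\big((A_t^{-1}\dot A)^2\big)\le C^2r^2/\sigma_*^2.$$

Also $A_s^{-1}A_t=I_d+(t-s)A_s^{-1}\dot A$. Thus, for all $s,t\in[0,1]$,

$$\sqrt{2\,\mathrm{KL}(Q_t\|Q_s)}\le|t-s|\,\frac{Cr}{\sigma_*},\qquad\|A_s^{-1}A_t\|\le1+\frac{Kr}{\sigma_*}.\tag{15}$$

We may exchange $x$ and $x'$, and we may replace $g_i$ by $1-g_i$. This leaves two cases.

*Case 1: $z_i(x)\ge z_i(x')\ge0$.* Here $z_*=z_i(x')$. Inequalities (5) and (15) give $z_i(x)-z_*\le(C+Kz_*)r/\sigma_*$.

*Case 2: $z_i(x)>0>z_i(x')$.* By continuity, $\mathbb E_{Q_t}g_i=1/2$ for some $t$. Apply (5) with $Q=Q_t$, first to $(P,h)=(Q_0,g_i)$ and then to $(Q_1,1-g_i)$. This gives $z_i(x)\le tCr/\sigma_*$ and $-z_i(x')\le(1-t)Cr/\sigma_*$. Their sum is (6).

For the clipped function, the two values coincide if $z_*\ge z_{\max}$. Otherwise (6) gives the stated constant, since clipping does not increase distances.

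For sharpness of $C$, take the example in the proof of Theorem 6 with $p_A=1/2$. It has $z_1(0)=0$ and $z_1(re_1)\to-Cr/\sigma_0$.

For sharpness of $K$, take $\mu=0$, $A(x)=(\sigma_{\min}+K(x_1)_+)I_d$, and $g_i(\xi)=\mathbf 1\{\xi_1\le a\sigma_{\min}\}$ with $a>0$. Then $z_i(0)=a$, and the right derivative of $z_i$ along $e_1$ at 0 is $-(1+Ka)/\sigma_{\min}$. Letting $a\to\infty$ rules out any smaller multiple of $K$. ∎

### Proof of Lemma 4

Ehrhard's inequality [18] states that, for the standard Gaussian measure $\gamma$, convex sets $E_0,E_1$ with measures in $(0,1)$, and $s\in[0,1]$,

$$\Phi^{-1}\big(\gamma((1-s)E_0+sE_1)\big)\ge(1-s)\Phi^{-1}(\gamma(E_0))+s\,\Phi^{-1}(\gamma(E_1)).$$

Applied to the sublevel sets of $S$, it shows that $t\mapsto\Phi^{-1}(\mathbb P(S\le t))$ is concave. This map is an increasing bijection from $(\inf S,\infty)$ onto $\mathbb R$. Its inverse $q$ is therefore convex, and $S$ has the law of $q(Z_1)$.

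Put $J(z)=\Lambda_S(\Phi(-z))=\phi(z)^{-1}\int_z^\infty q\phi$. Then

$$\phi(z)J'(z)=z\int_z^\infty q\phi-q(z)\phi(z).$$

Fix $z$, and write $q(s)=q(z)+a(s-z)+e(s)$, where $a$ is a subgradient at $z$, so that $e\ge0$. Because $\mathbb Eq(Z_1)=0$, we have $q(z)-az=-\mathbb Ee(Z_1)$. Substitution gives

$$\phi(z)J'(z)=\big(\phi(z)+z\Phi(z)\big)\int_z^\infty e\phi+\big(\phi(z)-z\Phi(-z)\big)\int_{-\infty}^ze\phi.$$

The two coefficients equal $\mathbb E(z-Z_1)_+$ and $\mathbb E(Z_1-z)_+$, so both are positive. Thus $J'\ge0$, with strict inequality unless $q$ is affine.

For $S=\|Z\|_2^2-d$, the increasing function $q$ is bounded below and hence is not affine. Finally, $(sf_{\chi_d^2}(s))'=\frac12(d-s)f_{\chi^2_d}(s)$. Integrating over $[\epsilon_0(p),\infty)$ gives $\Lambda_S=2R$. ∎

### Proof of Theorem 4

Let $h$ take values in $[0,1]$, with $\mathbb Eh(Z)=p$. Taking expectations in $(S-t_p)(\mathbf 1\{S\ge t_p\}-h)\ge0$ gives the Neyman–Pearson bound used in [2, 4]:

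$$\mathbb E[S\,h(Z)]\le\Lambda_S(p)\,\phi(\Phi^{-1}(p)).\tag{16}$$

Equality holds exactly when $h=\mathbf 1\{S\ge t_p\}$ almost everywhere. Replacing $h$ by $1-h$ shows that $\Lambda_{-S}(p)=\Lambda_S(1-p)$.

*Upper bound.* Restrict to a line with unit direction $u$. Along it, $\sigma$ and $z_i$ are locally absolutely continuous, and $\sigma$ has a derivative $k\in[-K,K]$ almost everywhere. At such a point $x$, differentiating the Gaussian density gives

$$\partial_uz_i(x)=\frac{\mathbb E\big[\big(u^\top Z+k(\|Z\|_2^2-d)\big)\,g_i(x+\sigma(x)Z)\big]}{\sigma(x)\,\phi(z_i(x))}.\tag{17}$$

The polynomial in (17) has the law of $S_{|k|}$ or of $-S_{|k|}$. If $p=\overline g_i(x)\in[p_{\min},1-p_{\min}]$, then (16) and Lemma 4 yield

$$\sigma(x)\,|\partial_uz_i(x)|\le\max\{\Lambda_{S_{|k|}}(p),\Lambda_{S_{|k|}}(1-p)\}\le\Lambda_{S_{|k|}}(p_{\min}).$$

By (16), the map $k\mapsto\Lambda_{S_k}(p_{\min})$ is a supremum of affine functions, so it is convex. Its value at 0 is 1. Testing with $h=\mathbf 1\{Z_1\ge z_{\max}\}$ shows that its value at $K$ is at least $1+Kz_{\max}$. Its maximum on $[0,K]$ is therefore attained at $K$.

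The clipped probit thus has derivative at most $L^\star$ in absolute value almost everywhere on every line. Hence it is $L^\star$-Lipschitz.

*Attainment.* Let $h^\star$ be the maximizer in (16) for $S=S_K$ and $p=p_{\min}$. Take $\sigma(x)=\sigma_{\min}+K(x_1)_+$ and $g_i(\xi)=h^\star(\xi/\sigma_{\min})$. Then $z_i(0)=-z_{\max}$. By (17), the right derivative along $e_1$ at 0 is $L^\star>0$, so clipping does not change it.

*Strict improvement.* For $K>0$, the function $h^\star$ is the indicator of the complement of a ball, which is not a half-space. Applying (16) separately to $Z_1$ and to $\|Z\|_2^2-d$ gives

$$\mathbb E[Z_1h^\star]<\phi(z_{\max}),\qquad\mathbb E[(\|Z\|_2^2-d)h^\star]\le2R(p_{\min})\,\phi(z_{\max}).$$

Adding $K$ times the second inequality to the first proves $L^\star<L$. ∎

### Proof of Theorem 5

(a) If $\overline g_y(x')\le1/2$, then (5) gives $\Phi^{-1}(p_A)\le\sqrt{2\,\mathrm{KL}(P_{x'}\|P_x)}$. Hence $\overline g_y>1/2$ throughout the stated region, and $y$ is the unique top class there.

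(b) Let $r=\|x'-x\|_2<\overline r$. Weyl's inequality gives

$$\min\{\sigma(x),\sigma(x')\}\ge\max\{\sigma_{\min},\sigma(x)-Kr\}.$$

Whichever term attains the maximum in (7), it follows that

$$\frac{(C+K|w|)\,r}{\min\{\sigma(x),\sigma(x')\}}<\Delta.$$

At $x$, we have $z_y\ge w+\Delta$ and $z_i\le w-\Delta$ for $i\ne y$. Suppose that $z_j(x')=w$ for some class $j$. Then $z_*\le|w|$, and (6) gives $|z_j(x)-w|<\Delta$, a contradiction. So no probit takes the value $w$ in the open ball. By continuity, $z_y>w>z_i$ throughout it for every $i\neq y$.

(c) By Theorem 4, each clipped probit changes by less than $\Delta$. That of class $y$ therefore stays above $w$, and the others stay below $w$. ∎

### Proof of Theorem 6

Take $m(x)=Mx$ and $A(x)=(\sigma_0+K_Fd^{-1/2}(x_1)_+)I_d$. Assumption 1 holds once $K_Fd^{-1/2}\le K$. Define

$$U(\xi)=\frac1C\left(\frac{M\xi_1}{\sigma_0}+\frac{K_F}{\sqrt d}\Big(\frac{\|\xi\|_2^2}{\sigma_0^2}-d\Big)\right).$$

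Fix $s\ge0$. Under $P_{s\sigma_0e_1}$, we can write $\xi/\sigma_0=Mse_1+(1+K_Fs/\sqrt d)Z$. As $d\to\infty$,

$$U(\xi)=\frac{MZ_1+K_F(\|Z\|_2^2-d)/\sqrt d}{C}+\frac{(M^2+2K_F^2)s}{C}+o_{\mathbb P}(1).$$

The pair $(Z_1,(\|Z\|_2^2-d)/\sqrt d)$ converges in law to independent centered normals with variances 1 and 2. Hence $U(\xi)$ converges in law to $\mathcal N(Cs,1)$.

Let $g_1=\mathbf 1\{U\le q_d\}$ and $g_2=\mathbf 1\{U>q_d'\}$. Since $U$ has a continuous law, we can choose the thresholds so that $\overline g(0)=(p_A,p_B)$. When $p_B=1-p_A$, the thresholds coincide and $g$ is a hard classifier.

The case $s=0$ shows that $q_d\to\Phi^{-1}(p_A)$ and $q_d'\to-\Phi^{-1}(p_B)$. Taking $s=r/\sigma_0$ then gives

$$z_1(re_1)\to\Phi^{-1}(p_A)-\frac{Cr}{\sigma_0},\qquad z_2(re_1)\to\Phi^{-1}(p_B)+\frac{Cr}{\sigma_0}.$$

The second limit exceeds the first because $Cr/\sigma_0>\Delta$. ∎
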